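# The complexity of turning a similarity measure between point sets into a metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance between point sets should be cheap to evaluate and should obey the triangle inequality. Eiter and Mannila showed how to force the second property, but for their link measure the result is NP-hard to compute. Ramon and Bruynooghe obtained both properties by changing to a different distance. We ask whether one can have both while staying close to the intended distance.

For the link measure one can. We give a polynomial time computable metric within a factor 2 of the Eiter–Mannila metric, and this factor is optimal among measures that use only the distances between the given points. In general the problem is as hard as PSPACE. We construct a polynomial time measure on the subsets of an $n$-point set which is within a factor $1+o(1)$ of a metric, although every metric within a factor $2^{n^{0.99}}$ of it is PSPACE-hard under randomised reductions. Hence such measures can always be replaced by metrics computable in randomised polynomial time if and only if PSPACE = BPP.

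## 1 Introduction

Many methods for clustering and nearest neighbour search rely on the triangle inequality, while the measures that are easy to compute often violate it. One would like to remove the violations without changing the values much.

**Definition 1 (repair).** *A similarity measure on a set $O$ is a symmetric function $s:O\times O\to\mathbb R^+$ that vanishes exactly on the diagonal. It is a metric if it satisfies the triangle inequality. A $C$-repair of $s$ is a metric $g$ with $s\le g\le Cs$.*

We study the following question. Suppose that a measure between point sets is computable in polynomial time and has a good repair. Does it have a good repair that is computable in polynomial time?

The question arises whenever an intractable metric has an approximation algorithm, since the output of the algorithm is close to a metric but need not be one. It also underlies the work of Eiter and Mannila [4] and of Ramon and Bruynooghe [15]. The former enforce the triangle inequality and lose tractability. The latter keep tractability but use a different distance, which is sensitive to the cardinalities of the sets.

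Our main result is that the general question is equivalent to a collapse of complexity classes: efficient repairs always exist if and only if PSPACE = BPP. The lower bound concerns one fixed measure and holds for *all* of its repairs, even those that distort it by an almost exponential factor. In particular, it holds for repairs chosen with no other aim than being easy to compute. To our knowledge, no separation between approximating a metric and approximating it by a metric was known. We also solve the particular case of Eiter and Mannila, with the best possible factor.

Section 2 recalls two tools from complexity theory, and section 3 reviews earlier ways of obtaining a metric. Section 4 treats the link measure. Section 5 constructs the hard measure, whose hardness is proved in a more general form in section 6. Section 7 gives two variants, one of which is unconditional. Applications are discussed in section 8, and section 9 is a summary.

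## 2 Preliminaries

We write $\#S$ for the cardinality of $S$ and $X_n=\{1,\dots,n\}$. A *pseudometric* is like a metric, but may vanish between distinct objects.

A measure on the subsets of $X_n$ means a family of measures, one for each $n$. Statements about such a family refer to all sufficiently large $n$. The family is *polynomial time computable* if one algorithm outputs its rational values in time polynomial in $n$. A randomised algorithm must do so with probability at least $2/3$. We call a function *PSPACE-hard* if, given it as an oracle, every language in PSPACE can be decided in randomised polynomial time.

We recall the arithmetisation used by Shamir [16] and Shen [17]. Let $\varphi=Q_1x_1\cdots Q_tx_t\,\psi$ be a quantified Boolean formula of length at most $k$, where $k\ge2$ and $t\ge1$. Deciding the truth of such formulas is PSPACE-complete. Let $q$ be the least prime with $q\ge4k^3$.

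Let $P_0$ be the polynomial over $\mathbb F_q$ obtained from $\psi$ by reading $\neg a$ as $1-a$, $a\wedge b$ as $ab$, and $a\vee b$ as $1-(1-a)(1-b)$. Write $x[j\leftarrow r]$ for $x$ with its $j$-th coordinate replaced by $r$. For a polynomial $P$ put $P^b(x)=P(x[j\leftarrow b])$, and define

$$\forall_jP=P^0P^1,\qquad \exists_jP=1-(1-P^0)(1-P^1),\qquad L_jP=(1-x_j)P^0+x_jP^1 .$$

For $j=t,\dots,1$ in turn, apply $L_1,\dots,L_t$ and then the operator for $Q_jx_j$. This gives polynomials $P_0,\dots,P_m$, where $m=t(t+1)\le2k^2$. Each has degree at most $k$ in every variable, hence total degree at most $k^2$. The last is constant and equals the truth value of $\varphi$. For $i\ge1$,

$$P_i(x)=R_i\big(x,\;P_{i-1}(x[j_i\leftarrow0]),\;P_{i-1}(x[j_i\leftarrow1])\big),\tag{1}$$

where $j_i$ and $R_i$ describe the $i$-th operator. Both $P_0$ and the $R_i$ can be evaluated in polynomial time.

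**Definition 2 (claim).** *A claim of stage $i$ is a tuple $(\varphi,i,x,a)$ with $x\in\mathbb F_q^t$ and $a\in\mathbb F_q$. It is true if $P_i(x)=a$. For $i\ge1$, a univariate polynomial $u$ of degree at most $k$ is admissible for the claim if $R_i(x,u(0),u(1))=a$. Its successors are the $q$ claims $(\varphi,i-1,x[j_i\leftarrow r],u(r))$, $r\in\mathbb F_q$. The honest polynomial is $u^*(r)=P_{i-1}(x[j_i\leftarrow r])$.*

**Lemma 1** ([16, 17])**.** *For a true claim, $u^*$ is admissible and all its successors are true. For a false claim, every admissible polynomial has at most $k$ true successors.*

PROOF: By (1), $u^*$ is admissible exactly when the claim is true. Any other polynomial of degree at most $k$ agrees with $u^*$ in at most $k$ places. □

The following is proved in [13], by interpolating along random lines through $x$.

**Theorem 1.** *Let $P$ be a polynomial on $\mathbb F_q^t$ of total degree at most $r\le q-2$. Let $T$ be a function that differs from $P$ on at most a fraction $1/(4r+4)$ of the points. Given $T$ as an oracle, one can compute $P(x)$ for any $x$, with error probability at most $2^{-n}$, in time polynomial in $t,q,n$.*

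## 3 Existing ways to obtain a metric

*The metric infimum.* Eiter and Mannila [4] replace $s$ by

$$s^\omega(A,B)=\inf\Big\{\sum_{i=1}^{r}s(A_{i-1},A_i)\;:\;r\ge1,\ A_0=A,\ A_r=B\Big\},$$

the largest pseudometric below $s$. This gives the upper bound that our main theorem matches.

**Proposition 1.** *If a polynomial time measure $s$ on the subsets of $X_n$ has a $C$-repair, for a rational constant $C$, then it has a $2C$-repair computable in polynomial space, with values of polynomial length.*

PROOF: If $g$ is a $C$-repair, then $g/C\le s$, so $s\le g\le Cs^\omega$. The nonzero values of $s$ are at least $2^{-p(n)}$ for some polynomial $p$. Rounding them up to multiples of $2^{-p(n)}$ gives a measure $\bar s$ with $s\le\bar s\le2s$. Then $s\le C\bar s^{\,\omega}\le2Cs$.

A shortest chain has fewer than $2^n$ steps. The least cost with at most $2^j$ steps is found by trying every midpoint and recursing on $j-1$. This takes polynomial space. □

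*The link measure.* Let $(X,d)$ be a metric space and $A,B\subseteq X$ finite and nonempty. A linking is a relation in $A\times B$ that involves every point of both sets. The link measure $d^l(A,B)$ is the least total length of a linking. We write $d^\omega$ for its metric infimum, with chains running through all nonempty finite subsets of $X$. Computing $d^\omega$ is NP-hard [4].

*The matching metric.* Ramon and Bruynooghe [15] use matchings and charge $M/2$ for each unmatched point. The result is a polynomial time metric, but it is not close to $d^\omega$: a near duplicate of a point costs $M/2$.

*Relaxations.* Some intractable distances have tractable relaxations that satisfy the triangle inequality [11, 20]. Section 4 takes this approach. Section 5 shows that no approach works in general.

*Repairing tables.* Metric nearness [2] and metric repair [5] take the complete table of distances as input. For point sets that table is exponentially large. Local Lipschitz filters [10] are closer to our setting, and exponential query lower bounds are known for them. They must treat an arbitrary function as a black box. Our measure is almost a metric everywhere, and its program is known.

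*Concave transformations.* Violations can be reduced by applying a concave function, such as $s\mapsto s^\theta$ [18]. Section 7.1 shows that this extra freedom does not remove the difficulty.

## 4 A metric based on optimal cut covers

In this section $A$ and $B$ are nonempty finite subsets of an arbitrary metric space $(X,d)$, and $V=A\cup B$. For $S\subseteq V$, let $\partial S$ be the set of unordered pairs of points of $V$ with exactly one point in $S$.

**Definition 3 (cover distance).** *A set $S\subseteq V$ is one-sided if it meets exactly one of $A$ and $B$. A cover assigns a number $z_{uv}\ge0$ to each unordered pair of points of $V$ so that $\sum_{uv\in\partial S}z_{uv}\ge1$ for every one-sided $S$. The cover distance $d^c(A,B)$ is the minimum of $\sum z_{uv}\,d(u,v)$ over all covers.*

This is the usual cut relaxation of a constrained forest problem [8]. Its dual maximises $\sum_Sy_S$ over nonnegative weights on the one-sided sets, subject to

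$$\sum_{S:\,uv\in\partial S}y_S\le d(u,v)\qquad(u,v\in V).\tag{2}$$

The triangle inequality is not evident, because a third set brings new points that might shorten a cover. The next theorem rules this out. It plays the role that the parsimonious property [7] plays for Steiner trees.

**Theorem 2.** *With maxima of vectors taken coordinatewise,*

$$d^c(A,B)=\max_f\ \Big\|\max_{a\in A}f(a)-\max_{b\in B}f(b)\Big\|_1,$$

*where $f$ ranges over the 1-Lipschitz maps from $X$ to the spaces $(\mathbb R^r,\|\cdot\|_1)$, $r\ge1$.*

PROOF: Let $z$ be a cover and let $f$ be 1-Lipschitz. If $\tau$ lies strictly between $\max_Af_j$ and $\max_Bf_j$, then $\{v\in V:f_j(v)>\tau\}$ is one-sided. Integrating the cover constraint over $\tau$ gives

$$|\max\nolimits_Af_j-\max\nolimits_Bf_j|\le\sum z_{uv}\,|f_j(u)-f_j(v)| .$$

Summing over $j$ shows that no $f$ gives more than $d^c(A,B)$.

For the converse we may assume $A\ne B$. Among the optimal dual solutions choose $y$ maximising $\sum y_S(\#S)^2$, and let $\mathcal L$ be its support. The one-sided sets are the nonempty subsets of $A\setminus B$ and of $B\setminus A$. So if $S,S'\in\mathcal L$ intersect, then $S\cap S'$ and $S\cup S'$ are one-sided. Moving equal weight from $S,S'$ to these two sets preserves (2) and the objective. It increases $\sum y_S(\#S)^2$ unless $S$ and $S'$ are nested. Hence any two members of $\mathcal L$ are disjoint or nested.

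Form a rooted metric tree $\mathcal T$ with a node for each $S\in\mathcal L$. Join $S$, by an edge of length $y_S$, to the smallest member of $\mathcal L$ that strictly contains it, or to the root if there is none. Represent a point of $\mathcal T$ by the vector whose $S$-coordinate is the length of the part of edge $S$ on the path from the root to that point. The tree distance is then the $\ell_1$ distance.

For $v\in V$ let $f_S(v)=y_S$ if $v\in S$, and $f_S(v)=0$ otherwise. Then $f(v)\in\mathcal T$, and $f$ is 1-Lipschitz on $V$ by (2). Each $S\in\mathcal L$ is one-sided, so $|\max_Af_S-\max_Bf_S|=y_S$. These numbers sum to $d^c(A,B)$.

It remains to extend $f$ to $X$, for which we use the argument of [1]. Given a new point $x$, consider the closed balls in $\mathcal T$ with centre $f(v)$ and radius $d(v,x)$, for all $v$ where $f$ is already defined. They are compact subtrees, and by the triangle inequality they intersect pairwise. They therefore have a common point, which we take as $f(x)$. Zorn's lemma completes the extension. □

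**Theorem 3.** *$d^c$ is a metric which agrees with $d$ on singletons. If the distances between points are rational and computable in time $T$, then $d^c(A,B)$ is computable in time polynomial in $\#A$, $\#B$ and $T$.*

PROOF: By theorem 2, $d^c$ is a supremum of pseudometrics. The maps $f=d(\cdot,A)$ and $f=d(\cdot,B)$ show that it is at least the Hausdorff distance, so it is a metric. A linking gives a cover of the same cost, so $d^c\le d^l$. On singletons both bounds equal $d$.

By the max-flow min-cut theorem, $z$ is a cover exactly when the capacities $z$ admit a unit flow from each single $a\in A\setminus B$ to $B$, and from each single $b\in B\setminus A$ to $A$. This gives a linear program of polynomial size. □

We now compare $d^c$ with $d^\omega$. Adding the pairs $(v,v)$, $v\in Z$, to a linking shows that $d^l(A\cup Z,B\cup Z)\le d^l(A,B)$. It follows that

$$d^\omega(A\cup A',B\cup B')\le d^\omega(A,B)+d^\omega(A',B').\tag{3}$$

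**Lemma 2.** *Let $F$ be a finite forest on points of $X$ that contains $A\cup B$, and suppose that every component meets both $A$ and $B$. Then $d^\omega(A,B)$ is at most the length of $F$.*

PROOF: By (3) we may assume that $F$ is a tree, and we may assume $A\neq B$. We use induction on the number of edges. Let $v$ be a leaf with neighbour $u$, and put $A'=A\setminus\{v\}$ and $B'=B\setminus\{v\}$. Up to symmetry there are four cases.

- If $v\notin A\cup B$, delete $v$.
- If $v\in A\setminus B$, then $d^\omega(A,B)\le d(u,v)+d^\omega(A'\cup\{u\},B)$.
- If $v\in A\cap B$ and $A',B'$ are nonempty, then $d^\omega(A,B)\le d^\omega(A',B')$ by (3).
- If $v\in B$ and $A=\{v\}$, passing through $\{u,v\}$ gives $d^\omega(A,B)\le d(u,v)+d^\omega(\{u\},B')$.

In each case the induction hypothesis applies to $F-v$. □

**Theorem 4.** $d^c\le d^\omega\le2d^c$.

PROOF: The first inequality holds because $d^c$ is a metric below $d^l$. For the second we follow Goemans and Williamson [8].

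Run Kruskal's algorithm on $V$, regarding the length of an edge as the time at which it merges two clusters. Singletons are born at time 0. Let $\kappa$ be the sum of the lifetimes of the one-sided clusters, and let $y_S$ be half the lifetime of such a cluster $S$. Two points $u,v$ are in the same cluster by time $d(u,v)$, and until then two clusters separate them at any moment. So $y$ satisfies (2), and $\kappa\le2d^c(A,B)$.

Keep an edge if at least one of the clusters that it merges is one-sided. Such an edge lowers the number of one-sided clusters by at least one, and the other edges leave this number unchanged. The number ends at zero and its integral over time is $\kappa$. Hence the kept edges have total length at most $\kappa$.

By induction over the merges, the kept edges connect each one-sided cluster, and inside any other cluster each of their components meets both $A$ and $B$. Lemma 2 gives $d^\omega(A,B)\le\kappa$. □

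The estimate $\kappa$ is a standard approximation and is not a metric. The new point is that $2d^c$ is a polynomial time 2-repair of it.

**Proposition 2.** *Suppose that $s(A,B)$ depends only on the distances among the points of $A$ and $B$, and that $s\le d^\omega\le cs$ in every metric space. Then $c\ge2$.*

PROOF: Take points $u_0,\dots,u_r$ at mutual distance 2 and a point $o$ at distance 1 from each of them. Take points $v_0,\dots,v_r$ at mutual distance 2 and at distance $2r$ from all the earlier points. The measure $s$ has the same value on $(\{u_0\},\{u_1,\dots,u_r\})$ and on $(\{v_0\},\{v_1,\dots,v_r\})$.

For the first pair, the chain through $\{o\}$ gives $d^\omega\le r+1$. For the second, each of $v_1,\dots,v_r$ needs a link of length at least 2 when it first appears in a chain, so $d^\omega\ge2r$. Thus $c\ge2r/(r+1)$ for every $r$. □

## 5 A measure which resists repair

Fix rational numbers $\alpha,\beta>0$ with $\alpha+\beta<1$. We construct a similarity measure $s$ on the subsets of $X_n$ for which the following two theorems hold. The second is derived in section 6.

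**Theorem 5.** *$s$ is computable in polynomial time and has a $(1+n^{-\alpha})$-repair. It agrees with the discrete metric on singletons, and its nonzero values lie between $2^{-n}$ and $n^{O(1)}$.*

**Theorem 6.** *Every $2^{n^\beta}$-repair of $s$ is PSPACE-hard.*

By theorem 5, a multiple of the discrete metric is a $2^{O(n)}$-repair. Theorem 6 says that little improvement on this trivial repair is possible.

The idea is as follows. Between two sets at distance 1 we place a third, at distances $(1-\delta)/2$ and about $(1+\delta)/2$ from them. The answer to a hard question decides which side is the short one. An approximation need not know the answer. A metric, however, must give one of the sides at least half of the total. If it does so for the short side, it stretches that side more than the whole. The same configuration recurs inside the short side, so these mistakes multiply. A metric of limited distortion must therefore stop making mistakes somewhere, and there it reveals the answers.

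Put

$$\gamma=\frac{1-\alpha-\beta}{5},\qquad k=\lfloor n^\gamma\rfloor,\qquad \delta=\frac1{5\lceil n^\alpha\rceil},\qquad C=2^{\lceil n^\beta\rceil},\qquad K=\frac2\delta\big(\lceil n^\beta\rceil+1\big).$$

Let $q$ be as in section 2. Then $\delta\le1/5$, and for large $n$

$$(1+\delta/2)^K>C,\qquad Kk^4=o(n),\qquad \frac{6(2k^2+1)}{n}\le\frac\delta2 .\tag{4}$$

An *ear* on an edge is a path of at least two edges that joins the ends of that edge through new inner vertices.

**Definition 4 (test graph).** *Every edge of the test graph $G$ has a depth and a scale. It either is a segment or carries a claim of stage at least 1. Start from a single segment, the root, of depth 0 and scale 1. Apply the following rules to it and to all edges that they create.*

1. *Let $e$ be a segment of scale $\sigma$ and depth less than $K$. For every formula $\varphi$ of length at most $k$, every stage $i\ge1$, every point $x$, and every unordered pair of distinct $a,a'\in\mathbb F_q$, attach to $e$ an ear of two edges. They carry the claims $(\varphi,i,x,a)$ and $(\varphi,i,x,a')$. They have scale $\sigma/2$ and the same depth as $e$.*

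2. *Let $e$ have scale $\sigma$ and carry a claim of stage $i$. For every admissible polynomial, attach to $e$ an ear of $q$ edges, one for each successor. If $i\ge2$, these edges carry the successors, and have scale $\sigma/q$ and the same depth as $e$. If $i=1$, they are segments of the next depth. Their scale is then $(1-\delta)\sigma/q$ for a true successor and $(1+3\delta)\sigma/q$ for a false one.*

An inner vertex has an *address*, the list of ears and of positions in those ears that leads to it from the root. The list has at most $K(2k^2+1)$ entries of $O(k\log k)$ bits each, so by (4) it has $o(n)$ bits. Its validity can be checked, and the scales along it computed, in polynomial time. This uses the truth of claims of stage 0 only.

We identify the ends of the root with $\emptyset$ and $X_n$. We code the addresses by other subsets of $X_n$, avoiding singletons. Each subset that is left over becomes the inner vertex of its own ear on the root, made of two segments of scale $1/2$ that receive no ears. The vertices of $G$ are now exactly the subsets of $X_n$.

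**Definition 5 (lengths).** *Let $w_i=1+3\delta-4\delta ik/q$. An edge of scale $\sigma$ has a nominal length $\nu$ and a true length $\lambda$, given by the following table.*

| Edge | $\nu$ | $\lambda$ |
|---|---|---|
| segment | $\sigma$ | $\sigma$ |
| true claim | $(1+3\delta)\sigma$ | $(1-\delta)\sigma$ |
| false claim of stage $i$ | $(1+3\delta)\sigma$ | $w_i\sigma$ |

Since $ik\le2k^3\le q/2$, we have $w_i\ge1+\delta$. Since $\delta\le1/5$, every edge satisfies

$$\lambda\le\nu\le(1+5\delta)\lambda.\tag{5}$$

**Definition 6 (the measure $s$).** *Let $G(A,B)$ consist of the root and the ears that occur in the addresses of $A$ and $B$. For a left-over set we take its own ear. Then $s(A,B)$ is the distance from $A$ to $B$ in $G(A,B)$ under the nominal lengths.*

**Lemma 3.** *The true length of an ear on $e$ is at least $\lambda(e)$.*

PROOF: This is clear for the ears of left-over sets. For the other ears, let $e$ have scale $\sigma$.

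If $e$ is a segment, at most one of the two claims on the ear is true. The ear has true length at least $(1-\delta)\sigma/2+(1+\delta)\sigma/2=\sigma$.

Suppose that $e$ carries a claim of stage $i$. The edge for a true successor has true length $(1-\delta)\sigma/q$, and the edge for a false successor has true length $w_{i-1}\sigma/q$. This includes the case $i=1$. Thus the ear has true length at least $(1-\delta)\sigma$, which suffices if the claim is true. If it is false, at most $k$ successors are true by lemma 1. As $w_{i-1}-(1-\delta)\le4\delta$, the ear has true length at least $(w_{i-1}-4\delta k/q)\sigma=w_i\sigma$. □

PROOF OF THEOREM 5: The graph $G(A,B)$ has polynomial size and its nominal lengths are computable in polynomial time. Hence so is $s$.

Let $D$ be the shortest path metric of $G$ under the true lengths. One obtains $G$ from $G(A,B)$ by attaching ears one at a time. By lemma 3, attaching an ear does not change the true distances among the vertices already present. So $D(A,B)$ is also the true distance within $G(A,B)$, and (5) gives

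$$D\le s\le(1+5\delta)D .$$

Thus $(1+5\delta)D$ is a $(1+n^{-\alpha})$-repair.

Singletons are left-over sets, so two of them are at distance $1/2+1/2=1$. Every nominal length is at most 1, and at least $(2q)^{-K(2k^2+1)}\ge2^{-n}$. This gives the bounds on the values. □

## 6 Generalisation

Hardness needs much less than a repair. The lower bound on $g$ is used for one pair of sets only, and approximate values of $g$ are enough.

**Theorem 7.** *Let $g$ be a pseudometric on the subsets of $X_n$ with $g\le Cs$ and $g(\emptyset,X_n)\ge1$. Then every function $\hat g$, with rational values of polynomial length, that satisfies $|\hat g-g|\le(g+s)/n$ is PSPACE-hard.*

The proof combines two known methods. The search for an edge of nearly maximal stretch comes from metric differentiation, as used in [12]. Building evaluators stage by stage from self-reducibility comes from Impagliazzo and Wigderson [9] and Trevisan and Vadhan [19].

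For an edge $e$, we write $g(e)$, $\hat g(e)$ and $s(e)$ for the values at its two ends. Every edge belongs to the graph $G(A,B)$ of its ends, so $s(e)\le\nu(e)$. From now on we use only the ears of definition 4.

**Definition 7 (stretch).** *The stretch of an edge is $\rho(e)=g(e)/\lambda(e)$. A segment of depth $j$ is taut if its stretch is at least $(1+\delta/2)^j$.*

The root is taut. Every segment satisfies $g(e)\le Cs(e)\le C\lambda(e)$. By (4), a taut segment therefore has depth less than $K$, so rule 1 applies to it.

**Lemma 4.** *Suppose $\rho(e)\ge1$. If $f$ maximises $\hat g$ among the $r$ edges of an ear on $e$, then $g(f)\ge(1-6/n)\,g(e)/r$.*

PROOF: Put $y=g(e)/r$, and let $e$ have scale $\sigma$. Every edge $f'$ of the ear satisfies

$$s(f')\le\nu(f')\le(1+3\delta)\sigma/r\le2\lambda(e)/r\le2y .$$

By the triangle inequality some $f'$ has $g(f')\ge y$. Hence

$$(1+1/n)\,g(f)+2y/n\ \ge\ \hat g(f)\ \ge\ \hat g(f')\ \ge\ (1-3/n)\,y .$$

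It follows that $g(f)\ge y(1-5/n)/(1+1/n)\ge(1-6/n)y$. □

Fix a formula $\varphi$ of length at most $k$.

**Definition 8 (table of a segment).** *Let $e$ be a taut segment, and fix $i\ge1$ and $x$. Consider the ear on $e$ with the claims $(\varphi,i,x,a)$ and $(\varphi,i,x,a')$. We say that $a$ beats $a'$ if $\hat g$ is strictly smaller on the edge for $a$. Let $T_e(i,x)$ be the element of $\mathbb F_q$ that beats all others, or 0 if there is no such element.*

An entry of the table can be computed with $O(q^2)$ calls to $\hat g$. The next lemma turns a wrong entry into progress.

**Lemma 5.** *Let $e$ be a taut segment with $T_e(i,x)\ne P_i(x)$. Given $e,i,x$ and oracles for $\hat g$ and $P_0,\dots,P_{i-1}$, one can find a taut segment of the next depth in polynomial time.*

PROOF: Compute $a=P_i(x)$ from (1). As $T_e(i,x)\ne a$, there is an $a'\ne a$ that $a$ does not beat. On the ear for $\{a,a'\}$, the edge $f_i$ that carries the true claim therefore maximises $\hat g$. Since $\lambda(f_i)=(1-\delta)\lambda(e)/2$, lemma 4 gives

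$$\rho(f_i)\ge\frac{1-6/n}{1-\delta}\,\rho(e).$$

For $h=i,\dots,1$, suppose that $f_h$ carries a true claim of stage $h$. Interpolate the honest polynomial from $k+1$ values of $P_{h-1}$. Let $f_{h-1}$ maximise $\hat g$ on the ear of this polynomial. By lemma 1 all its successors are true, so $\lambda(f_{h-1})=\lambda(f_h)/q$. If $\rho(f_h)\ge1$, lemma 4 gives $\rho(f_{h-1})\ge(1-6/n)\rho(f_h)$.

Using (4), we obtain inductively, for $h=i,\dots,0$,

$$\rho(f_h)\ \ge\ \frac{(1-6/n)^{i-h+1}}{1-\delta}\,\rho(e)\ \ge\ \frac{1-\delta/2}{1-\delta}\,\rho(e)\ \ge\ (1+\delta/2)\,\rho(e).$$

In particular, the condition $\rho(f_h)\ge1$ holds at every step. The last edge $f_0$ is a segment of the next depth, and it is taut. □

PROOF OF THEOREM 7: Given $\varphi$, choose a sufficiently large $n$, polynomial in the length of $\varphi$, so that this length is at most $k$. We construct randomised procedures $E_0,\dots,E_m$. Procedure $E_i$ evaluates $P_i$ at any point, with error probability at most $2^{-n}$. Procedure $E_0$ is direct evaluation. Throughout we keep a taut segment $e$, which is initially the root.

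Suppose that $E_0,\dots,E_{i-1}$ are available. Draw $4n(k^2+1)$ fresh uniform points $x$. Compute $P_i(x)$ at each of them from (1) and $E_{i-1}$, and compare it with $T_e(i,x)$.

- If there is a disagreement, apply lemma 5, with $E_0,\dots,E_{i-1}$ as oracles. Replace $e$ by the new segment and repeat the test.
- If there is none, let $E_i$ be the procedure of theorem 1, with $r=k^2$, applied to $T_e(i,\cdot)$. It keeps this segment even if $e$ is replaced later.

Finally, output the value of $E_m$ at any point.

Consider a run in which no evaluation errs and no table with more than a fraction $1/(4k^2+4)$ of wrong entries passes a test. Every failed test increases the depth of the taut segment $e$. So fewer than $K$ tests fail, there are at most $K+m$ tests in all, and the output is the truth value of $\varphi$. A call to $E_i$ with $i\ge1$ uses only $\hat g$ and calls no earlier procedure. The run therefore takes polynomial time. We abort any run that exceeds this time or reaches an invalid address.

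A table with more than the stated fraction of wrong entries passes its test with probability at most $\exp(-n)$. As long as no such table has passed, each evaluation errs with probability at most $2^{-n}$. The total error probability is $n^{O(1)}2^{-n}$. □

Since $s(\emptyset,X_n)=1$, theorem 6 follows. Theorem 7 also applies when $g$ has only a randomised approximation scheme. Take the median of $O(n)$ runs and draw their random bits once. With high probability this gives a fixed function $\hat g$ that is accurate on all $4^n$ pairs.

**Corollary 1.** *For similarity measures on the subsets of $X_n$, the following are equivalent.*

1. *PSPACE = BPP.*
2. *Every polynomial time measure that has a 2-repair has a 4-repair computable in randomised polynomial time.*
3. *Every polynomial time measure that has a $(1+n^{-\alpha})$-repair has a $2^{n^\beta}$-repair computable in randomised polynomial time.*

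PROOF: Statement 1 implies statement 2 by proposition 1, computing the value bit by bit. Statement 2 clearly implies statement 3. Statement 3 implies statement 1 by theorems 5 and 6. □

## 7 Two variants

### 7.1 Nonlinear repairs

One might settle for a metric that keeps near sets near and far sets far, for instance one comparable to $s^\theta$. A simpler construction shows that this is hard too, under a stronger assumption.

A language is in $\mathrm{UP}\cap\mathrm{coUP}$ if a polynomial time verifier accepts exactly one witness $w$ for each input $u$, where $w$ has a prescribed polynomial length and its first bit is the answer. The bits of the prime factorisation of an integer form an example. The hidden shift by $w$ used below appears in the work of Fortnow and Grochow [6] on complete invariants.

**Theorem 8.** *Let $\varepsilon>0$ and $L\in\mathrm{UP}\cap\mathrm{coUP}$. There is a polynomial time measure $s'$ on the subsets of $X_n$ that has a $(1+\varepsilon)$-repair and the following property. Let $0<\theta\le1$, let $p=p(n)\ge1$ be a polynomial, and let $g$ be a pseudometric such that*

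$$g\le p\cdot(s')^\theta,\qquad\text{and}\qquad g\ge1/p\ \text{ wherever }\ s'\ge1 .$$

*If $g$ can be estimated to every inverse polynomial additive error in randomised polynomial time, then $L\in\mathrm{BPP}$.*

PROOF: Let $c=\lceil2/\varepsilon\rceil$. For an input $u$ and an integer $N>c$, the *block* $(u,N)$ consists of the objects $(t,x)$, where $0\le t\le N$ and $x$ is a bit string as long as the witness $w$. Code $(u,N,t,x)$ in a fixed binary format, and use the blocks all of whose objects fit in $n$ bits. Every other set forms a block by itself.

Let $b$ be the first bit of $w$. Call $(t,x)$ and $(t+1,x\oplus w)$ *twins* if $t\equiv b\pmod2$. Each object has at most one twin. Twins can be recognised by applying the verifier to the exclusive or of their strings. Between distinct objects, let $s'$ be

- $2^{-n}$ for twins,
- $(|t-t'|+c)/N$ for other pairs in one block,
- $2$ for pairs in different blocks.

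This is computable in polynomial time.

Let $\bar t$ be the mean of $t$ over an object and its twin, or $t$ itself if it has no twin. Replace the second expression by $(|\bar t-\bar t'|+c+1)/N$. The result is a metric: this expression is a metric on the classes of twins, and its values lie between $2^{-n}$ and 2. As $|\bar t-t|\le1/2$, the result lies between $s'$ and $(1+2/c)s'$.

To decide $u$, choose $n$ polynomial in $|u|$ and $N$ polynomial in $n$, so that the block fits and $p(c/N)^\theta\le1/(4p)$. Let $\mu_t$ be the mean over $x$ of the $g$-distance from $(0,0\cdots0)$ to $(t,x)$. Then $\mu_0\le1/(4p)$ and $\mu_N\ge1/p$. For $j\in\{0,1\}$ put

$$S_j=\sum_{0\le t<N,\ t\equiv j\ (\mathrm{mod}\ 2)}(\mu_{t+1}-\mu_t).$$

For $t\equiv b$, the twins give a bijection between layers $t$ and $t+1$. By the triangle inequality, $|S_b|\le Np\,2^{-\theta n}\le1/(4p)$ for large $n$. Since $S_0+S_1\ge3/(4p)$, we get $S_{1-b}\ge1/(2p)$. All values of $g$ are at most $2p$, so sampling estimates both sums to within $1/(10p)$ in polynomial time. This reveals $b$. □

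### 7.2 Sets of unbounded size

In [15] one metric is sought for all finite subsets of a possibly infinite space. In that setting the obstruction needs no assumption. We write finite subsets of $\mathbb N$ as bit strings.

**Theorem 9.** *For every $\varepsilon>0$ there is a polynomial time similarity measure $s''$ on the finite subsets of $\mathbb N$ that has a $(1+\varepsilon)$-repair isometric to a subset of the real line, but has no computable rational valued $c$-repair for any constant $c$.*

PROOF: Fix a rational $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le1+\varepsilon$. We place the sets on the line. For the $j$-th Turing machine, $j\ge1$, put two code words $p_0,q_0$ at $3j$ and $3j+1$.

Suppose that $p_i,q_i$ have been placed at distance $\ell_i$. Introduce a code word $z_i$ that contains $j$, $i$, and full records of the machine's computations on $(p_h,z_h)$ and $(z_h,q_h)$ for all $h<i$. Its *nominal position* is the midpoint of $p_i$ and $q_i$.

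If the machine halts with rational outputs on both $(p_i,z_i)$ and $(z_i,q_i)$, select the pair with the larger output, or the first in case of a tie. Move $z_i$ by $\eta\ell_i/2$, so that the selected pair has length $(1-\eta)\ell_i/2$, and call that pair $(p_{i+1},q_{i+1})$. Otherwise leave $z_i$ at the midpoint and stop the construction for this machine.

A set that is not a code word is placed at $-1-v$, where $v$ is the number with that set of binary digits. Only the $z_i$ can differ from their nominal positions. Let $D$ be the distance between actual positions.

For $z_i$ and an earlier code word of the same machine, let $s''$ be the distance from the nominal position of $z_i$ to the actual position of the earlier word. Both can be computed from the records in $z_i$. For all other pairs use nominal positions. Records can be verified in polynomial time, so $s''$ is computable in polynomial time.

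In the first case $s''\ge\ell_i/2$ and $|D-s''|\le\eta\ell_i/2$. In the other case $s''\ge1$ and $|D-s''|\le\eta$. Hence $|D-s''|\le\eta s''$, and $D/(1-\eta)$ is a $(1+\varepsilon)$-repair.

If the $j$-th machine computes a metric $g$, its construction never stops, and $g(p_{i+1},q_{i+1})\ge g(p_i,q_i)/2$. So $g(p_i,q_i)/\ell_i\ge(1-\eta)^{-i}g(p_0,q_0)$, and $g/s''$ is unbounded. □

The distortion forced in this way grows very slowly with the size of the sets. It gives no quantitative bound like that of theorem 6.

## 8 Applications

### 8.1 Sets of different cardinality

Let $A$ consist of seven points on the line. Obtain $B$ by adding any number of points within an interval of length $\eta$ around each of them. The matching metric is at least $(\#B-7)M/2$. By lemma 2 and theorem 4, $d^c(A,B)\le7\eta$. The cover distance thus handles near duplicates without a penalty constant or a choice of weights.

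Theorem 2 also relates it to representations that take the coordinatewise maximum of point features, as in [14]. The largest $\ell_1$ separation of $A$ and $B$ that such a representation can achieve with 1-Lipschitz features is exactly $d^c(A,B)$.

### 8.2 Features, kernels and hashing

Let $s$ be the measure of section 5. Suppose that a real function $h$ satisfies $|h(A)-h(B)|\le s(A,B)$ and $|h(\emptyset)-h(X_n)|\ge2^{-n^\beta}$. Such functions exist: $D(\emptyset,\cdot)$ is one, and it separates the two sets by 1. Applying theorem 7 to $g(A,B)=C|h(A)-h(B)|$ shows that evaluating any such $h$ to within $2^{-3n}$ is PSPACE-hard.

So all distances in a space can be known almost exactly while not even one Lipschitz feature separating two given distant points is tractable. Theorem 7 applies in the same way to distances induced by embeddings into normed spaces or by positive definite kernels.

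For a random hash function, the probability that two sets receive different values is a pseudometric [3], and it can be estimated by sampling. Theorem 8 therefore excludes efficient hashing schemes whose separation probabilities obey its two bounds, unless integers can be factored in randomised polynomial time.

## 9 Summary

We asked whether the triangle inequality can be restored without losing either tractability or closeness to the intended distance. For the link measure it can: the cover distance is a polynomial time metric within the optimal factor 2 of the metric infimum. In general it can if and only if PSPACE = BPP. This holds even when the measure is within $1+o(1)$ of a metric and almost exponential distortion is allowed. In the worst case, therefore, no method avoids the polynomial space complexity of the metric infimum.

The hard measures were constructed for the purpose. We do not know whether a measure in practical use behaves in the same way.
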